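# Minimax Regret of Online RL with Value Envelopes: Removing the Dependence on the State Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upper and lower envelopes on the optimal value function, learned offline, can be given to an online learner in place of the data. The regret bound of Reboul and Halconruy (2025) for this setting grows with the number of effective state–action pairs, which is never smaller than the number of states. We remove this dependence and determine the optimal rate. Let $m$ count the effective pairs in excess of one per state, $c$ the states with several effective actions, and $N$ the states where the envelopes leave several candidate actions. For horizon $H$ and envelope range $R\le H$, the minimax regret over $T$ episodes is, up to logarithms,
$$\sqrt{HR\min\{1,R\}\cdot\min\{cm,\ m+N\}\cdot T}$$
once $T$ exceeds an explicit threshold. Both branches are attained in polynomial time. The branch $m+N$ holds for every $T$ with no additive term. The branch $cm$ uses a known bound on $c$, and we show that no algorithm attains the optimal rate without such knowledge.

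## 1 Introduction

### 1.1 Motivation

The worst-case regret of tabular reinforcement learning (RL) is known up to logarithms (Azar et al., 2017; Zhang et al., 2024). It is less clear how much prior knowledge can reduce it.

Building on Gupta et al. (2022), Reboul and Halconruy (2025) encode such knowledge as *value envelopes* $\widetilde W\le Q^\star\le\widetilde U$. Their main theorem bounds the regret by
$$\widetilde O\Big(R^{\max}\big(\sqrt{TH\mathsf P}+\mathsf P+\sqrt T\big)+D^{\max}\big(\sqrt{TH\mathsf P}+|\mathcal S|H\mathsf P+|\mathcal S|H\sqrt T\big)\Big).\tag{1}$$
Here $R^{\max}$ and $D^{\max}$ are the range and the width of the envelopes, and $\mathsf P=|\mathrm{PairEff}|$ counts the pairs with $\widetilde U(s,a)\ge V^\star(s)$.

Every optimal action is counted, so $\mathsf P\ge|\mathcal S|$. The bound therefore pays for every state, even when the envelopes have settled all decisions but one. We ask:

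> *What does it cost to learn only the decisions that the envelopes leave open?*

### 1.2 Contributions

Write $R=\min\{R^{\max},H\}$ and $\sigma^2=HR\min\{1,R\}$.

1. Under the hypothesis of (1), a new algorithm has regret $\widetilde O(\sigma\sqrt{(m+N)T})$. Since $m+N\le\mathsf P$, this is at most the first term of (1) divided by $\sqrt{\max\{1,R\}}$. All other terms disappear.
2. Given a bound $M\ge c$, a second algorithm has leading term $\widetilde O(\sigma\sqrt{M(m+M)T})$. It is not told which states need exploration, yet it depends on $N$ only through a logarithm.
3. We prove a matching lower bound. In particular, when $c\asymp m$ and $N\ge m^2$, the optimal regret is of order $\sigma m\sqrt T$, which is *linear* in $m$.
4. We prove that adapting to an unknown $c$ costs a polynomial factor.

With envelopes learned offline, our bound counts only the actions whose gap is below the offline estimation error.

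### 1.3 Organization of the paper

Section 2 fixes the model and Section 3 describes the algorithms. Section 4 states the upper bounds and outlines their proofs. Section 5 gives the lower bounds, and Section 6 lists what remains open. Complete proofs are in the appendix.

### 1.4 Related work

**Prior knowledge.** Besides (1), the closest result is that of Golowich and Moitra (2022). From predictions of $Q^\star$ they obtain regret $\widetilde O(H^3\sqrt{|\mathcal F|T})$, where $\mathcal F$ contains every pair predicted strictly above $V^\star$. A strict upper envelope thus gives $|\mathcal F|\ge|\mathcal S|$. They also treat invalid predictions, which we do not. Sharma et al. (2020) study bandits with known bounds on the means. Li and Zhang (2026) show that an accurate pretrained $Q$-function need not help in the worst case, and obtain gains under a separation condition.

**Regret analysis.** We use three existing ideas. Xu et al. (2021) use multi-step returns to skip states whose optimal action has been identified. Lee and Oh (2025) show that a bonus of order $1/n$ suffices for minimax regret, using a quadratic correction of $V^\star$ in the analysis. Zhang et al. (2024) remove burn-in costs by a union bound over *profiles*. For dependence on the range of $V^\star$, see Zanette and Brunskill (2019) and Zamir et al. (2026). All these bounds grow with the number of states.

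**Lower bounds.** Our hard instances embed the problem of testing whether a vector has only positive coordinates. Moment matching is a classical tool for such problems (Lepski et al., 1999; Blanchard et al., 2018). Our result on adaptation has the form of the Pareto bounds known for bandits (Lattimore, 2015; Zhu and Nowak, 2022).

## 2 Statistical setting

**Markov decision process.** The finite state space is layered, $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_H$, with terminal layer $\mathcal S_{H+1}=\{\perp\}$. The action set $\mathcal A$ is finite. Rewards $r(s,a)\in[0,1]$ are known, and the unknown kernel $P(\cdot\mid s,a)$ leads to the next layer. A state determines its layer, so we usually omit the index $h$. All value functions vanish at $\perp$. The gap of a pair is $\Delta(s,a)=V^\star(s)-Q^\star(s,a)$.

**Online phase.** The learner knows $T$. In episode $t$ it chooses a policy $\pi^t$ and runs it from $s_1^t\sim\rho$. Its regret is
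$$\mathrm{Regret}(T)=\sum_{t=1}^T\big(V^\star(s_1^t)-V^{\pi^t}(s_1^t)\big).$$

**Envelopes.** The learner receives functions $\widetilde W,\widetilde U$ on $\mathcal S\times\mathcal A$. Set $W(s)=\max_a\widetilde W(s,a)$ and $U(s)=\max_a\widetilde U(s,a)$. The following is the hypothesis under which (1) holds.

**Assumption 1.** The envelopes are independent of the online randomness, and $\widetilde W\le Q^\star\le\widetilde U$ with probability at least $1-\delta$.

Let $R^{\max}=\max_h(\max_{\mathcal S_h}U-\min_{\mathcal S_h}W)$ and $D^{\max}=\max_s(U-W)(s)$. We write
$$R=\min\{R^{\max},H\},\qquad\kappa=\min\{1,R\},\qquad\sigma^2=HR\kappa .$$
The letter $C$ denotes a universal constant that may change from line to line.

## 3 Method: Shaping at Undecided States

### 3.1 From effective pairs to undecided states

**Definition 1.** A pair is *effective* if $\widetilde U(s,a)\ge V^\star(s)$. A state is *contested* if it has at least two effective actions. It is *ambiguous* if at least two actions satisfy $\widetilde U(s,a)\ge W(s)$. Let $\mathcal C\subseteq\mathcal N$ be the sets of contested and ambiguous states, and put
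$$m=|\mathrm{PairEff}|-|\mathcal S|,\qquad c=|\mathcal C|,\qquad N=|\mathcal N| .$$

Thus $c\le\min\{m,N\}$ and $m+N\le|\mathrm{PairEff}|$. The learner can compute $\mathcal N$, but not $\mathcal C$ or $m$.

**Tightening.** Let $\ell_h=\max\{0,\max_{j\ge h}\min_{\mathcal S_j}W\}$ and $\ell_{H+1}=0$. This sequence is nonincreasing. Since rewards are nonnegative, valid envelopes give $\ell_h\le V^\star\le\ell_h+R$ on $\mathcal S_h$. For $s\in\mathcal S_h$ define
$$u(s,a)=\min\{\widetilde U(s,a),\ r(s,a)+\ell_{h+1}+R,\ \ell_h+R\},$$
$$\mathcal A(s)=\big\{a:u(s,a)\ge\max\{W(s),\ell_h\}\big\}.$$
Then $0\le u-Q^\star\le R$.

Replacing $(\widetilde U,W)$ by $(u,\max\{W,\ell_h\})$ can only decrease $m$, $c$ and $N$. The algorithms and their analysis use Definition 1 after this replacement, with $R$ unchanged.

The *default action* $a_1(s)$ is a maximizer of $u(s,\cdot)$. It is always effective, and it is optimal when $s\notin\mathcal C$. If $N=0$ or $R=0$, the default policy is optimal and we play it. We assume $N\ge1$ and $R>0$ from now on.

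### 3.2 Envelope-based algorithms

Let $L=3\log(4(N+1)|\mathcal A|T/\delta)$. Given $\eta>0$, define for $s\in\mathcal S_h$ and $a\in\mathcal A(s)$
$$\beta=16\eta R\kappa,\qquad\bar u(s,a)=u(s,a)+8\eta\,(u(s,a)-\ell_h)^2 .$$
Let $\bar u_2(s)$ be the maximum of $\bar u(s,\cdot)$ over $\mathcal A(s)\setminus\{a_1(s)\}$, with value $-\infty$ if this set is empty.

**Common structure.** Both algorithms work in *runs*, each with a guess $d$. A run ends after the first episode that brings the number of distinct non-default pairs played in the run above $d$. The data are then discarded and $d$ is doubled.

Before each episode, a backward pass over the layers computes $\widehat Q(s,a)$ for $s\in\mathcal N$ and $a\in\mathcal A(s)$, and sets $\widehat V(s)=\max_a\widehat Q(s,a)$. An unvisited pair $p=(s,a)$ has $\widehat Q(p)=\bar u(p)$. The policy is greedy on $\mathcal N$, with ties resolved in favor of the default. Elsewhere it plays the default.

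**Algorithm 1 (Segment shaping).**

1. Start with $d=N$. In each run use $\eta=\min\{1/(64R),\ L\sqrt{d/(\sigma^2T)}\}$.
2. At the $i$-th visit to a pair $p$ at an ambiguous state, record the *segment* from $p$ to the next state $z_i\in\mathcal N\cup\{\perp\}$. Let $\lambda_i$ be its number of steps and $\varrho_i$ its total reward.
3. With $\bar n$ the largest power of two not exceeding the visit count of $p$, set
$$\widehat Q(p)=\min\Big\{\bar u(p),\ \frac1{\bar n}\sum_{i\le\bar n}\big(\varrho_i+\beta\lambda_i+\widehat V(z_i)\big)+\frac L{\eta\bar n}\Big\}.\tag{2}$$

The second algorithm ends segments only at states known to be contested. At other ambiguous states, its estimate may stop and collect $\bar u_2$ for a penalty.

**Algorithm 2 (Sparse shaping, with an integer input $M\ge1$).**

1. Start with $d=M$. In each run use $\eta=\min\{1/(64H\kappa),\ L\sqrt{dM/(\sigma^2T)}\}$, and begin with $\mathcal O=\emptyset$.
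2. For a pair $p=(s,a)$ with $n\ge1$ visits, follow each of the $n$ trajectories from $p$ to the first later state in the current set $\mathcal O\cup\{\perp\}$. Let $n(z)$ and $n(z,z')$ count visits and transitions on these $n$ paths.
3. Put $J_p=\widehat V$ on $\mathcal O\cup\{\perp\}$. At the other states that these paths visit after $s$, compute backward
$$J_p(z)=\max\Big\{r(z,a_1(z))+\beta+\sum_{z'}\frac{n(z,z')}{n(z)}J_p(z'),\ \ \bar u_2(z)-\frac L{\eta\,n(z)}\Big\}.\tag{3}$$
4. Set
$$q(p)=r(p)+\beta+\sum_{z'}\frac{n(s,z')}nJ_p(z'),\qquad\widehat Q(p)=\min\Big\{\bar u(p),\ q(p)+\frac{4ML}{\eta n}\Big\}.$$
5. If the greedy action at $s$ is not $a_1(s)$, add $s$ to $\mathcal O$ before processing earlier layers.

Both algorithms run in time polynomial in $T$, $H$, $|\mathcal S|$ and $|\mathcal A|$.

### 3.3 Envelopes from offline data

**Assumption 2.** The offline data are $K$ i.i.d. trajectories of a behavior policy that visits each pair $(s,a)$ with probability at least $d^{\mathsf b}_{\min}>0$.

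This is the state–action form of the coverage condition in Reboul and Halconruy (2025), and it is the form their width bound uses.

**Algorithm 3 (Offline envelopes).** Set
$$n=\lceil Kd^{\mathsf b}_{\min}/2\rceil,\qquad L_0=\log(3|\mathcal S||\mathcal A|/\delta),\qquad\varepsilon_K=8\sqrt{H^3L_0/n}.$$
Let $Q^{\rm off}$ be the optimal $Q$-function of the empirical model built from the first $n$ transitions of each pair. Output $Q^{\rm off}\pm\varepsilon_K$. If some pair has fewer than $n$ visits, output $0$ and $H$.

## 4 Theoretical bounds

### 4.1 Regret bounds

**Theorem 1.** Under Assumption 1, for every $T\ge1$, with probability at least $1-2\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(T)\le CL^2\sigma\sqrt{(m+N)T}.$$

**Theorem 2.** Under Assumption 1, for every $T\ge1$, with probability at least $1-2\delta$ the following holds. If $c\le M$, then Algorithm 2 satisfies
$$\mathrm{Regret}(T)\le CL\sigma\sqrt{M(m+M)T}+CL^2H\kappa M(m+M).$$

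**Remark 1 (Comparison).** Neither bound involves $|\mathcal S|$, even in a logarithm. For the trivial envelopes $0$ and $H$, Theorem 1 gives $\widetilde O(H\sqrt{|\mathcal S||\mathcal A|T})$, which is the minimax rate of Zhang et al. (2024) in layered notation. For $m=c=1$, Theorem 2 with $M=1$ gives $\widetilde O(\sigma\sqrt T+H\kappa)$, even if every state is ambiguous. The bound (1) is always at least $R^{\max}\sqrt{TH|\mathcal S|}$.

**Theorem 3.** Suppose that Assumption 2 holds and $Kd^{\mathsf b}_{\min}\ge32HL_0$. Put
$$m_K=\big|\{(s,a):\Delta(s,a)\le4\varepsilon_K\}\big|-|\mathcal S|,\qquad R_K=\max_h\Big(\max_{\mathcal S_h}V^\star-\min_{\mathcal S_h}V^\star\Big)+4\varepsilon_K .$$
With probability at least $1-2\delta$, Algorithm 1 run on the output of Algorithm 3 satisfies
$$\mathrm{Regret}(T)\le CL^2\sqrt{HR_K\min\{1,R_K\}\,m_KT}.$$

**Remark 2 (Effect of $K$).** If optimal actions are unique, this bound is zero once $4\varepsilon_K$ is below the smallest positive gap. Theorem 2 of Reboul and Halconruy keeps a term of at least $R^{\max}\sqrt{TH|\mathcal S|}$ for every $K$. The width $\varepsilon_K$ also saves a factor $H$ over theirs, but it is the known rate of the plug-in estimator (Azar et al., 2013; Li et al., 2020).

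### 4.2 Proof Sketch

**Quadratic corrections.** Adding or subtracting $8\eta(V^\star-\ell_h)^2$ gives functions $F^-\le V^\star\le F^+$. Their drift absorbs the transition noise at a price of $\beta$ per step. A segment of any length then needs only one confidence term $L/\eta$, so unambiguous states need no confidence terms of their own.

**Hidden contested states.** Optimism in Algorithm 2 requires a stopping option at the unknown states where the default is wrong. Offering this option everywhere could exploit noise at $N$ states. The main new tool, Lemma 6, shows that the penalty in (3) prevents this. It represents the empirical flow as an average over random trees, on which a union bound over stopping sets costs exactly the penalty.

**Regret decomposition.** We compare the estimates with the value $G$ of a stopping problem in the true model. Along the played policy, $G$ satisfies a Bellman inequality whose error vanishes outside $\mathcal C$. Only $O(m+M)$ pairs are charged, each by $\widetilde O(M/\eta)$.

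## 5 Lower bounds

Here the envelopes are deterministic and valid for every MDP in the stated family. Algorithms may be randomized and may know the family.

**Theorem 4.** Let $H\ge4$, $0<D\le R\le H$ and $T\ge1$. Let $m,c,N$ be integers with $1\le c\le\min\{m,N\}$, and put $d^\star=\min\{cm,m+N\}$. There is a family of MDPs with common envelopes such that:

- $R^{\max}\le R$ and $\widetilde U-\widetilde W\le D$;
- in each MDP, the three counts of Definition 1 are at most $m$, $c$ and $N$;
- every algorithm has, on some MDP of the family,
$$\mathbb E\,\mathrm{Regret}(T)\ge\frac{\min\{DT,\ \sigma\sqrt{d^\star T}\}}{C\log^3(2d^\star)}.$$

These MDPs have $O(H(m+N))$ states and at most $m+1$ actions.

**Remark 3 (Minimax rate).** Let $T\ge\sigma^2d^\star/D^2$. Then the lower bound is $\widetilde\Omega(\sigma\sqrt{d^\star T})$, and also $H\kappa d^\star\le\sigma\sqrt{d^\star T}$. Theorem 1, or Theorem 2 with $M=c$, therefore matches it up to logarithms. To pass to expectations, take $\delta=1/(HT)$ and note that actions in $\mathcal A(s)$ have gap at most $2R$.

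**Theorem 5.** Let $H\ge4$, $0<D\le R\le H$ and $N\ge C$. There is a family of MDPs with common envelopes, with $N$ ambiguous states, $m\le N$, $R^{\max}\le R$ and $\widetilde U-\widetilde W\le D$, that has the following property for every $T$. Suppose an algorithm has expected regret at most $B$ on the whole family, and at most $B_1\in(0,B]$ on its members with $m=c=1$. Then
$$B\ge\frac1{C\log^5N}\min\Big\{DT,\ \frac{\sigma^2NT}{B_1}\Big\}.$$

For large $T$, an algorithm with $B=\widetilde O(\sigma\sqrt{NT})$ must therefore have $B_1=\widetilde\Omega(\sigma\sqrt{NT})$. The optimal rate for $m=c=1$ is $\sigma\sqrt T$, so no single algorithm is optimal for all $c$.

## 6 Discussion and conclusion

The optimal regret with value envelopes depends on the state space only through the decisions left open. The two envelopes have distinct roles. The upper one determines $m$ and $c$. The lower one certifies that states are settled, which can reduce the regret from order $m\sqrt T$ to order $\sqrt{mT}$.

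Our guarantees are for new algorithms, and we make no claim about the $Q$-shaping algorithm behind (1). The exact rate for $T<\sigma^2d^\star/D^2$ remains open, as do the optimal logarithmic factors and robustness to invalid envelopes.

## References

- Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Azar, M. G., Osband, I., and Munos, R. (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- Blanchard, G., Carpentier, A., and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. arXiv:1702.03760.
- Golowich, N. and Moitra, A. (2022). Can Q-learning be improved with advice? *COLT*.
- Gupta, A., Pacchiano, A., Zhai, Y., Kakade, S. M., and Levine, S. (2022). Unpacking reward shaping. arXiv:2210.09579.
- Lattimore, T. (2015). The Pareto regret frontier for bandits. *NeurIPS*.
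- Lee, H. and Oh, M. (2025). Minimax optimal reinforcement learning with quasi-optimism. *ICLR*.
- Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.
- Li, G., Wei, Y., Chi, Y., Gu, Y., and Chen, Y. (2020). Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*.
- Li, S. and Zhang, W. (2026). Provably efficient offline-to-online value adaptation with general function approximation. arXiv:2604.13966.
- Reboul, S. and Halconruy, H. (2025). Learning upper–lower value envelopes to shape online RL: A principled approach. arXiv:2510.19528.
- Sharma, N., Basu, S., Shanmugam, K., and Shakkottai, S. (2020). Bandits with mean bounds. arXiv:2002.08405.
- Xu, H., Ma, T., and Du, S. S. (2021). Fine-grained gap-dependent bounds for tabular MDPs via adaptive multi-step bootstrap. *COLT*.
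- Zamir, G., Zurek, M., and Chen, Y. (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.
- Zanette, A. and Brunskill, E. (2019). Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. *ICML*.
- Zhang, Z., Chen, Y., Lee, J. D., and Du, S. S. (2024). Settling the sample complexity of online reinforcement learning. *COLT*.
- Zhu, Y. and Nowak, R. (2022). Pareto optimal model selection in linear bandits. arXiv:2102.06593.

# Appendix

## A Preliminaries: Quadratic Corrections

In Appendices A–C we condition on the envelopes and assume that they are valid. This accounts for one $\delta$ in Theorems 1 and 2.

We use Ville's inequality in the following form. If $\mathbb E[e^{\eta Y_i}\mid\text{past}]\le1$ for all $i$, then with probability at least $1-e^{-L}$ all partial sums of $(Y_i)$ are at most $L/\eta$.

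Write $\varphi^\pm(x)=x\pm8\eta x^2$.

**Lemma 1.** Let $X\in[0,b]$ have mean $\mu$ and variance $v$, and let $\eta\le1/(16b)$. Then $\mathbb Ee^{\eta Y}\le1$ for each of

- (a) $Y=X-\mu-\eta v$;
- (b) $Y=\varphi^+(\mu)+4\eta v-\varphi^+(X)$;
- (c) $Y=\varphi^-(X)-\varphi^-(\mu)$.

*Proof.* Since $e^y\le1+y+y^2$ on $[-1,1]$, a centered variable $Z$ with $|Z|\le2b$ satisfies $\mathbb Ee^{\eta Z}\le e^{\eta^2\mathrm{Var}Z}$. This gives (a). On $[0,b]$, the slope of $\varphi^+$ lies in $[1,2]$ and that of $\varphi^-$ lies in $[0,1]$. Hence $\mathrm{Var}\,\varphi^+(X)\le4v$ and $\mathrm{Var}\,\varphi^-(X)\le v$. Together with $\mathbb E\varphi^\pm(X)=\varphi^\pm(\mu)\pm8\eta v$, this gives (b) and (c). ∎

Both online algorithms have $\eta\le1/(64R)$, because $R\le H\kappa$. For $s\in\mathcal S_h$ put
$$F^\pm(s)=\ell_h+\varphi^\pm(V^\star(s)-\ell_h).$$
For $a\in\mathcal A(s)$, the definitions give
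$$\ell_h\le F^-(s)\le V^\star(s)\le F^+(s),\qquad\bar u(s,a)\le\min\{\ell_h,\ Q^\star(s,a)\}+2R.\tag{4}$$
Moreover, $(s,a)$ is effective if and only if $\bar u(s,a)\ge F^+(s)$. An effective pair has $\Delta\le u-Q^\star\le R$.

**Lemma 2 (One step).** Let $s'\sim P(\cdot\mid s,a)$. Then $\mathbb Ee^{\eta Y}\le1$ for

- (a) $Y=F^+(s)-r(s,a)-\beta-F^+(s')$, if $a$ is optimal;
- (b) $Y=r(s,a)+F^-(s')-F^-(s)+\Delta(s,a)/2-\beta$, for any $a$.

*Proof.* Let $x=V^\star(s)-\ell_h$ and $\mu=\mathbb EV^\star(s')-\ell_{h+1}$. Both lie in $[0,R]$, and $x-\mu=r+\Delta+\ell_{h+1}-\ell_h\le1+\Delta$. Thus $x-\mu\le\kappa+\Delta$, and
$$8\eta(x^2-\mu^2)\le16\eta R(\kappa+\Delta)\le\beta+\Delta/2 .$$
When $\Delta=0$, this yields $F^+(s)\le r+\beta+\ell_{h+1}+\varphi^+(\mu)$. In general it yields $F^-(s)\ge r+\Delta/2-\beta+\ell_{h+1}+\varphi^-(\mu)$. Apply Lemma 1(b) and (c). ∎

For a run, let $\Gamma$ be the sum of the gaps of all pairs played in its episodes other than the last.

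**Lemma 3 (From runs to regret).** Let the first guess be $d_0\ge c$. Suppose that each run with guess $d$, conditionally on its past and with probability at least $1-\delta/(2T)$, has two properties:

- its policies choose effective actions at all states;
- $\Gamma\le A_1\sqrt d+A_2d$.

Then, with probability at least $1-\delta$,
$$\mathrm{Regret}(T)\le\min\Big\{H\kappa T,\ CA_1\sqrt{d_0+m}+C(A_2+RL)(d_0+m)\Big\}.$$

*Proof.* There are at most $T$ runs, so both properties hold in all of them with probability at least $1-\delta/2$. A policy with only effective actions loses at most $\min\{H,HR\}=H\kappa$ per episode. This gives the first bound.

There are $m$ non-default effective pairs, so no guess exceeds $\max\{d_0,2m\}$. Let $X_t$ be the sum of the gaps in episode $t$ if $\pi^t$ has only effective actions, and $0$ otherwise. Then $0\le X_t\le cR\le d_0R$. A run contributes at most $\Gamma+dR$ to $\sum_tX_t$, and these contributions sum geometrically.

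Since $e^{-x}\le1-x/2$ on $[0,1]$, Ville's inequality gives, with probability at least $1-e^{-L}\ge1-\delta/2$,
$$\sum_t\mathbb E[X_t\mid\text{past},s_1^t]\le2\sum_tX_t+2d_0RL.$$
When all policies have only effective actions, the left side is the regret. ∎

## B Segment Shaping: Proof of Theorem 1

Fix a run with guess $d\ge N$, and number its episodes from $1$. For each pair $p$ at an ambiguous state, draw in advance a stack of $T$ i.i.d. segments $(\varrho_i,\lambda_i,z_i)$, independently across pairs. Use the $i$-th segment at the $i$-th visit. The actions outside $\mathcal N$ are fixed, so this generates the correct process.

### B.1 Preliminary Lemmas

**Lemma 4 (Optimism).** With probability at least $1-2N|\mathcal A|e^{-L}$, the following holds throughout the run. We have $\widehat V\ge F^+$ on $\mathcal N$, and all greedy actions are effective. Moreover, with $E=(\widehat V-F^-)_+$, every previously visited greedy pair $p=(s,a)$ satisfies
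$$E(s)+\frac{\Delta(p)}2\le\frac1{\bar n}\Big(\sum_{i\le\bar n}\big(E(z_i)+2\beta\lambda_i\big)+\frac{2L}\eta\Big).\tag{5}$$

*Proof.* All actions in a segment after the first are optimal. Sum the variables of Lemma 2 along a segment, use optional stopping, and apply Ville's inequality to each stack. With the stated probability, for all $p$ and $n$,
$$\sum_{i\le n}\big(F^+(s)-\varrho_i-\beta\lambda_i-F^+(z_i)\big)\le L/\eta\qquad\text{if $a$ is optimal},$$
$$\sum_{i\le n}\big(\varrho_i+F^-(z_i)-F^-(s)+\Delta(p)/2-\beta\lambda_i\big)\le L/\eta .$$
The first inequality and backward induction give $\widehat Q(s,a)\ge F^+(s)$ for optimal $a$. A greedy pair then has $\bar u(p)\ge\widehat Q(p)\ge F^+(s)$, so it is effective. Inserting the second inequality into (2) gives (5). ∎

The function $E$ depends on the data, and we handle this with the profile argument of Zhang et al. (2024). Write $E^t$ for its value in episode $t$. For a function $f$, let $\mu_p(f)$ and $v_p(f)$ be the mean and variance of $f$ at the endpoint of a segment from $p$. Before the last episode, at most $N+d\le2d$ pairs are played at ambiguous states.

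**Lemma 5 (Profiles).** With probability at least $1-e^{-L}$, there are numbers $Z_p\ge0$ with $\sum_pZ_p\le3dL^2/\eta$ such that
$$\sum_{i\le\bar n}E^t(z_i)\le\bar n\big(\mu_p(E^t)+\eta v_p(E^t)\big)+Z_p$$
for every episode $t$ other than the last and every pair $p$ visited before it.

*Proof.* The profile of the run is the set of triples $(p,j,t)$ such that the count of $p$ reaches $2^j$ in episode $t$, the last episode excluded. It involves at most $2d$ pairs and at most $2dL$ triples. Since $N|\mathcal A|T^2+1\le e^L$, there are at most $e^{2dL^2}$ possible profiles.

Fix a possible profile $\Pi$. It prescribes $\bar n$ for every pair and episode. Hence (2), applied to the stacks, defines functions $E^{\Pi,t}$, which take values in $[0,2R]$ by (4). For $p$ appearing in $\Pi$, put
$$Z_p^\Pi=\max_{n,t\le T}\Big(\sum_{i\le n}\big[E^{\Pi,t}(z_i)-\mu_p(E^{\Pi,t})-\eta v_p(E^{\Pi,t})\big]\Big)_+ .$$

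On the layers after $p$, the functions $E^{\Pi,t}$ depend only on the stacks of those layers. Conditionally on these stacks, the variables $Z_p^\Pi$ in the layer of $p$ are independent. By Lemma 1(a), each has conditional exponential moment $\mathbb Ee^{\eta Z_p^\Pi}\le T^2+1\le e^L$.

Integrating one layer at a time gives $\mathbb E\exp(\eta\sum_pZ_p^\Pi)\le e^{2dL}$. By Markov's inequality and a union bound, with probability at least $1-e^{-L}$ every $\Pi$ satisfies
$$\eta\sum_pZ^\Pi_p\le2dL+2dL^2+L\le3dL^2.$$
Take $\Pi$ to be the realized profile. ∎

### B.2 Proof of Theorem 1

Consider a play of $p=(s,a)$, with $s\in\mathcal N$, in an episode $t$ other than the last. Let $z$ be the endpoint of the new segment, and write $\mu=\mu_p(E^t)$ and $v=v_p(E^t)$. Lemmas 4 and 5 give
$$E^t(s)+\Delta(p)/2\le\mu+\eta v+y,\qquad y=\frac1{\bar n}\Big(Z_p+2\beta\sum_{i\le\bar n}\lambda_i+\frac{2L}\eta\Big).$$
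At a first visit, the same inequality holds with $y=3R$.

The slope of $\varphi^+$ lies in $[1,2]$. Treating the cases $E^t(s)\le\mu$ and $E^t(s)>\mu$ separately, we obtain
$$\varphi^+(E^t(s))+\Delta(p)/2\le\varphi^+(\mu)+2\eta v+2y.\tag{6}$$

The function $E^t$ is fixed before episode $t$. By Lemma 1(b) and Ville's inequality, with probability at least $1-e^{-L}$ the sum over plays of $\varphi^+(\mu)+4\eta v-\varphi^+(E^t(z))$ is at most $L/\eta$. Within an episode, the terms $\varphi^+(E^t(z))-\varphi^+(E^t(s))$ telescope to a nonpositive number. Played gaps vanish outside $\mathcal N$. Summing (6) therefore gives
$$\Gamma/2\le2\sum y+L/\eta .$$

For each pair, $\bar n$ takes at most $L$ values, and each value is used for at most $\bar n$ plays. The observed segments have total length at most $HT$. Hence
$$\sum y\le6dR+L\Big(\frac{3dL^2}\eta+2\beta HT+\frac{4dL}\eta\Big).$$
Using $\beta H=16\eta\sigma^2$ and the choice of $\eta$,
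$$\Gamma\le C\big(L\eta\sigma^2T+dL^3/\eta\big)\le C\big(L^2\sigma\sqrt{dT}+L^3Rd\big).$$
The failure probability of the run is at most $(2N|\mathcal A|+2)e^{-L}\le\delta/(2T)$. Apply Lemma 3 with $d_0=N$. The additive term is absorbed because
$$\min\{H\kappa T,\ L^3R(m+N)\}\le L^{3/2}\sigma\sqrt{(m+N)T}.\qquad∎$$

## C Sparse Shaping: Proof of Theorem 2

### C.1 A uniform inequality for empirical stopping

Consider $n$ i.i.d. paths of a finite layered Markov chain, started at $o$ and absorbed in a set $\mathcal T$ that contains the last layer. Let $n(z)$ and $n(z,z')$ be their visit and transition counts. Let $\mathcal X$ be a set of at most $e^L$ states, disjoint from $\mathcal T\cup\{o\}$.

For $Z\subseteq\mathcal X$, define $f_Z$ on visited states by
$$f_Z(o)=1,\qquad n(z')f_Z(z')=\sum_{z\notin Z}n(z,z')f_Z(z),$$
and put $f_Z=0$ elsewhere. Then $0\le f_Z\le1$, and $n(z)f_Z(z)/n$ is the probability that the empirical chain, stopped on $Z$, reaches $z$.

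**Lemma 6.** Let $\xi$ be a fixed function with $\mathbb E[e^{\xi(z,z')}\mid z]\le1$ for every $z\notin\mathcal T$. For any $x>0$, with probability at least $1-e^{1-x}$, all $Z\subseteq\mathcal X$ satisfy
$$\sum_{z\notin Z\cup\mathcal T}f_Z(z)\sum_{z'}n(z,z')\xi(z,z')-L\sum_{z\in Z}f_Z(z)\le x.\tag{7}$$

*Proof.* Given the paths, let each visited $z'\ne o$ independently choose a parent $z$ with probability $n(z,z')/n(z')$. This produces a tree rooted at $o$. Call a visited state *$Z$-free* if none of its strict ancestors is in $Z$. By induction over layers, $f_Z(z)$ is the conditional probability that $z$ is $Z$-free. Define
$$S(Z)=\sum_{z\notin Z\cup\mathcal T,\ z\text{ is }Z\text{-free}}\ \sum_{z'}n(z,z')\xi(z,z').$$

Let $Z^\circ$ be the set of $Z$-free members of $Z$. If a state has a strict ancestor in $Z$, the one nearest to the root lies in $Z^\circ$. So $Z$ and $Z^\circ$ have the same free states, and $S(Z)=S(Z^\circ)$. The left side of (7) therefore equals
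$$\mathbb E\big[S(Z^\circ)-L|Z^\circ|\ \big|\ \text{paths}\big]\le\mathbb E\Big[\max_{Y\subseteq\mathcal X}\big(S(Y)-L|Y|\big)\ \Big|\ \text{paths}\Big]=:\Xi .$$

Now fix $Y$, and reveal the paths and the parent choices one layer at a time. Once a layer is revealed, we know which of its states are $Y$-free. The transitions out of that layer are still conditionally independent, with their true laws. Hence $\mathbb Ee^{S(Y)}\le1$. By Jensen's inequality,
$$\mathbb Ee^\Xi\le\sum_{Y\subseteq\mathcal X}e^{-L|Y|}=(1+e^{-L})^{|\mathcal X|}\le e .$$
Markov's inequality completes the proof. ∎

### C.2 Preliminary Lemmas

Fix a run with guess $d\ge M\ge c$, and a pair $p=(s,a)$ with $s\in\mathcal N$.

After a visit to $p$, the learner plays default actions until it reaches the current set $\mathcal O\cup\{\perp\}$. For the analysis, extend this piece of trajectory to $\perp$ with fresh transitions under the default policy. Given the past, the extended path has the law of the default chain started from $p$. The extended paths of $p$ are thus i.i.d., and we complete them to a sequence of length $T$ with independent copies.

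Since $\mathcal O$ only grows, the algorithm uses an initial part of this sequence, cut at the present $\mathcal O\cup\{\perp\}$. We need no independence between different pairs.

We apply Lemma 6 with $o=s$, with $\mathcal T$ the part of $\mathcal O\cup\{\perp\}$ in later layers, and with $\mathcal X$ the part of $\mathcal N\setminus\mathcal O$ in later layers. Put $\tilde r(s)=r(p)+\beta$, and $\tilde r(z)=r(z,a_1(z))+\beta$ at later states.

Recursion (3) solves an optimal stopping problem for the empirical chain. Telescoping any function $\Phi$ along that chain gives
$$\begin{aligned}n\big(q(p)-\Phi(s)\big)=\max_{Z\subseteq\mathcal X}\Big\{&\sum_{z\notin Z\cup\mathcal T}f_Z(z)\sum_{z'}n(z,z')\big[\tilde r(z)+\Phi(z')-\Phi(z)\big]\\&+\sum_{z\in Z}f_Z(z)\Big[n(z)\big(\bar u_2(z)-\Phi(z)\big)-\frac L\eta\Big]\\&+\sum_{z\in\mathcal T}f_Z(z)\,n(z)\big(\widehat V(z)-\Phi(z)\big)\Big\}.\end{aligned}\tag{8}$$

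**Lemma 7 (Optimism).** With probability at least $1-N|\mathcal A|Te^{-L}$, throughout the run, $\mathcal O\subseteq\mathcal C$, $\widehat V\ge F^+$ on $\mathcal N$, and all greedy actions are effective.

*Proof.* Fix an optimal pair $p$, a count $n\le T$, and a set $\mathcal O\subseteq\mathcal C$. Let $Z^\star$ be the set of states in $\mathcal X$ whose default action is suboptimal. These states are contested, so $|Z^\star|\le M$ and $\bar u_2\ge F^+$ on $Z^\star$.

Take $\xi(z,z')=\eta[F^+(z)-\tilde r(z)-F^+(z')]$ for $z\notin Z^\star$, and $\xi(z,z')=0$ for $z\in Z^\star$. By Lemma 2(a), Lemma 6 applies. We use $x=M+L+1\le2ML$. There are at most $2^M$ sets $\mathcal O$, so (7) holds for all these choices with the stated probability.

We now use induction over episodes, and backward induction over layers within each episode. Suppose that $\mathcal O\subseteq\mathcal C$ and that $\widehat V\ge F^+$ in later layers. Taking $\Phi=F^+$ and $Z=Z^\star$ in (8) gives
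$$n\big(q(p)-F^+(s)\big)\ge-\frac{x+2L|Z^\star|}\eta\ge-\frac{4ML}\eta .$$
Hence $\widehat Q(p)\ge F^+(s)$, which also holds if $p$ is unvisited. The greedy action at $s$ is therefore effective. If it differs from the default, then $s\in\mathcal C$, so the inclusion $\mathcal O\subseteq\mathcal C$ is preserved. ∎

For a function $G$ on states, define
$$\mathcal BG(z,a)=r(z,a)+\beta+\frac1\eta\log\mathbb E_{z'\sim P(\cdot\mid z,a)}e^{\eta G(z')}.$$
Given $\mathcal O$ and the values of $\widehat V$ on it, define $G$ backward by
$$G=\widehat V\ \text{ on }\mathcal O\cup\{\perp\},\qquad G(z)=\max\{\mathcal BG(z,a_1(z)),\ \bar u_2(z)\}\ \text{ elsewhere}.$$
Let $G^t$ be this function after the backward pass of episode $t$.

**Lemma 8 (Bellman inequality).** With probability at least $1-2N|\mathcal A|Te^{-L}$, the conclusions of Lemma 7 hold, and for every episode $t$, state $s\in\mathcal S_h$ and action $a=\pi^t(s)$,
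$$F^+(s)\le G^t(s)\le\ell_h+4R,\tag{9}$$
$$G^t(s)\le\mathcal BG^t(s,a)+y,\qquad y=\mathbf 1\{s\in\mathcal C\}\,\frac{8ML}{\eta\max\{n,1\}},\tag{10}$$
where $n$ is the visit count of $(s,a)$.

*Proof.* We work on the event of Lemma 7 and omit $t$.

*Lower bound in (9).* On $\mathcal O$ this is Lemma 7. Off $\mathcal O$, if the default is suboptimal, then $\bar u_2(s)\ge F^+(s)$. If the default is optimal, backward induction, Jensen's inequality and Lemma 2(a) give
$$\mathcal BG(s,a_1(s))\ge r(s,a_1(s))+\beta+\mathbb EF^+(s')\ge F^+(s).$$

*Upper bound in (9).* By (4), both $\widehat V$ and $\bar u_2$ are at most $F^-+2R$. Lemma 2(b) gives $\mathcal BF^-(s,a)\le F^-(s)+2\beta$ for every $a$. By backward induction, $G\le F^-+2R+2\beta(H+1-h)$ on $\mathcal S_h$. Finally, $2\beta H\le R$ because $\eta\le1/(64H\kappa)$.

*Upper bound on $\widehat Q$.* Fix $p$, $n\ge1$ and $\mathcal O\subseteq\mathcal C$. Also fix values of $\widehat V$ on $\mathcal O$, taken from the grids of mesh $R/T$ in $[\ell_h,\ell_h+2R]$. There are at most $(2T+2)^M\le e^{ML}$ choices of $(\mathcal O,\widehat V)$.

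Take $\Phi(s)=\mathcal BG(p)$ at the root and $\Phi=G$ in later layers. The function $\xi(z,z')=\eta[\tilde r(z)+\Phi(z')-\Phi(z)]$ satisfies the hypothesis of Lemma 6. Since $\bar u_2\le G$ on $\mathcal X$ and $\widehat V=G$ on $\mathcal T$, (7) and (8) give
$$n\big(q(p)-\mathcal BG(p)\big)\le x/\eta.$$
With $x=ML+L+1\le3ML$, this holds for all the choices above, except with probability $N|\mathcal A|Te^{-L}$.

Rounding the actual $\widehat V$ up to the grid cannot decrease $q(p)$, and it increases $\mathcal BG(p)$ by at most $R/T$. Therefore
$$\widehat Q(p)\le\mathcal BG(p)+\frac{8ML}{\eta\max\{n,1\}}.\tag{11}$$
For $n=0$, (11) follows from (4) and $\mathcal BG\ge Q^\star$.

*Proof of (10).* There are three cases.

- If $s\notin\mathcal C$, then $s\notin\mathcal O$ and $\bar u_2(s)<F^+(s)\le G(s)$. Hence $G(s)=\mathcal BG(s,a)$.
- If $s\in\mathcal O$, then $G(s)=\widehat Q(s,a)$, and (11) applies.
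- If $s\in\mathcal C\setminus\mathcal O$, the default is greedy and the other actions at $s$ are unvisited. Hence $\bar u_2(s)\le\widehat Q(s,a)$, and (11) applies again. ∎

### C.3 Proof of Theorem 2

Put $\Psi^t(s)=\ell_h+\varphi^+(G^t(s)-\ell_h)$. Consider a step $(s,a,s')$ of episode $t$. Let $x=G^t(s)-\ell_h$, and let $\mu$ and $v$ be the conditional mean and variance of $G^t(s')-\ell_{h+1}$. By (9), both $x$ and $\mu$ lie in $[0,4R]$.

With $w=\eta v+y$, inequality (10) and Lemma 1(a) give
$$G^t(s)\le r(s,a)+\beta+\ell_{h+1}+\mu+w .$$
It follows that $x-\mu\le\min\{4R,2+w\}\le4\kappa+w$. Thus
$$8\eta(x^2-\mu^2)\le64\eta R(4\kappa+w)\le16\beta+w,$$
and so
$$\Psi^t(s)\le r(s,a)+17\beta+\ell_{h+1}+\varphi^+(\mu)+2\eta v+2y .$$

Apply Lemma 1(b) and Ville's inequality, stopping before the first episode in which (9) fails. This is allowed because $G^t$ is determined before episode $t$. Summing over all episodes except the last gives
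$$\sum_t\Big(\Psi^t(s_1^t)-\sum_hr(s_h^t,a_h^t)\Big)\le17\beta HT+2\sum y+L/\eta .$$
Lemma 2(b) and Ville's inequality similarly give
$$\sum_t\Big(\sum_hr(s_h^t,a_h^t)-F^-(s_1^t)\Big)+\Gamma/2\le\beta HT+L/\eta .$$
We add these two inequalities and use $\Psi^t\ge F^-$.

Before the last episode, at most $c+d\le2d$ pairs are played at contested states. Summing the harmonic series gives $\sum y\le16dML^2/\eta$. Therefore
$$\Gamma\le C\big(\eta\sigma^2T+dML^2/\eta\big)\le C\big(L\sigma\sqrt{dMT}+L^2H\kappa Md\big).$$
The failure probability of the run is at most $(2N|\mathcal A|T+2)e^{-L}\le\delta/(2T)$. Lemma 3 with $d_0=M$, together with $R\le H\kappa$, proves the theorem. ∎

## D Proof of Theorem 3

Draw the offline transitions of each pair from an i.i.d. stack, and let $\widehat P$ be the empirical law of its first $n$ entries. By the Chernoff bound, a given pair has fewer than $n$ visits with probability at most $e^{-Kd^{\mathsf b}_{\min}/8}\le e^{-L_0}$.

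Take $\eta=\sqrt{L_0/(16Hn)}$. This is at most $1/(16H)$ because $n\ge16HL_0$. For a pair, let $\mu=\mathbb EV^\star(s')$. By Lemma 1(b), (c) and a union bound, with probability at least $1-\delta$ every pair has at least $n$ visits and satisfies
$$\widehat P\varphi^+(V^\star)\ge\varphi^+(\mu)-\frac{L_0}{\eta n},\qquad\widehat P\varphi^-(V^\star)\le\varphi^-(\mu)+\frac{L_0}{\eta n}.$$

Put $\alpha=16\eta H+L_0/(\eta n)=\varepsilon_K/H$. We have $(Q^\star)^2-\mu^2\le2H$, and both $\varphi^\pm$ are nondecreasing on $[0,H]$. Backward induction then gives, on layer $h$,
$$\varphi^+(Q^\star)-(H+1-h)\alpha\le Q^{\rm off}\le\varphi^-(Q^\star)+(H+1-h)\alpha .$$
Thus $|Q^{\rm off}-Q^\star|\le\varepsilon_K$. The envelopes are valid and $R^{\max}\le R_K$.

Any pair with $\widetilde U(s,a)\ge W(s)$ has gap at most $4\varepsilon_K$. Hence $m\le m_K$ and $N\le m_K$, and Theorem 1 gives the result. ∎

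## E Lower Bounds: Proofs of Theorems 4 and 5

### E.1 Construction

Put $w=R/4$, $\tau=\lceil R/2\rceil$, $j=\lfloor(H-2)/\tau\rfloor\ge1$ and $\varsigma=w\sqrt j$. Since $j\ge H/(4\tau)$ and $\tau\le\max\{1,R\}$,
$$\varsigma\ge\sigma/8,\qquad\varsigma\ge D/4 .$$

**Tracks.** A *track* with parameter $\theta\in[-D/16,D/16]$ starts in layer 3. It consists of $j$ consecutive blocks of $\tau$ layers, each with a high lane and a low lane. On entering a block, the process takes the high lane with probability $1/2+\theta/(jw)\in[1/4,3/4]$. It stays in its lane until the block ends.

Each track state has one *regular* action. Every regular action pays $1/2$, plus $w/\tau\le1/2$ in a high lane. After the last block, all tracks merge into one chain. The expected reward of a track is thus a constant plus $\theta$.

**Root and groups.** Layer 1 has a single state. Each of its regular actions is of one of two types:

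- A *plain* action leads to a layer-2 state whose only regular action enters its own track, with an unknown parameter.
- A *group* action leads to a uniformly random state among $k$ layer-2 states of its own. Each such state $z$ has two regular actions. The *risky* one enters its own track, with unknown parameter $\theta_z$. The *safe* one enters a track with parameter $0$.

Up to a common constant, a plain action has value $\theta$ and a group action has value $k^{-1}\sum_z(\theta_z)_+$.

**Other actions.** Add a track with fixed parameter $-D/16$, entered from an extra layer-2 state. Each layer after the first now has a state of known, smallest value: the extra state, a low-lane state of this track, or the common chain state. All remaining actions pay $0$ and lead to that state in the next layer, or to $\perp$. They are worse than every regular action by at least $1/2$.

**Envelopes.** Let $\widetilde W$ and $\widetilde U$ be $Q^\star$ with all unknown parameters set to $-D/16$ and to $D/16$, respectively. They are valid by monotonicity. Their width is at most $D/8$ and their range is at most $w+D/8\le R$.

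Only the root and the group states are ambiguous, and only regular actions can be effective. The safe action at $z$ is effective exactly when $\theta_z\le0$.

### E.2 Preliminary Lemmas

**Lemma 9 (Moment matching).** Let $\Lambda\ge2$ be an integer and $0<\varepsilon\le D/16$. Put $\gamma=\varepsilon/(2\Lambda^{5/2})$. There are laws $\nu_0$ on $(0,\varepsilon]$ and $\nu_1$ on $[-\varepsilon,\varepsilon]$ such that:

- (a) the means $\mu_b=\mathbb E_{\nu_b}\theta_+$ satisfy $\mu_1-\mu_0\ge\gamma$;
- (b) if $n_0\le\varsigma^2/(16\varepsilon^2)$, the laws of $n_0$ traversals of one track under $\theta\sim\nu_0$ and under $\theta\sim\nu_1$ are within $2^{-\Lambda}$ in total variation.

*Proof.* Let $X+\Lambda\sim\mathrm{Bin}(2\Lambda,1/2)$ and $\theta=\varepsilon(X^2-1/2)/\Lambda^2$. Let $\nu_0$ and $\nu_1$ be the laws of $\theta$ given that $X$ is odd and even, respectively.

A finite difference of order $2\Lambda$ annihilates every polynomial $f$ of smaller degree, so $\mathbb E(-1)^Xf(X)=0$ for such $f$. Both parities therefore have probability $1/2$, and the moments of $\nu_0$ and $\nu_1$ agree up to order $\Lambda-1$. In particular,
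$$\mu_1-\mu_0=\mathbb E_{\nu_1}(-\theta)_+=\frac\varepsilon{\Lambda^2}\binom{2\Lambda}\Lambda4^{-\Lambda}\ge\gamma .$$

For (b), the observations are $n=jn_0$ signs $\omega_i$ with conditional mean $y=2\theta/(jw)$, and $ny^2\le1/4$. Their density with respect to uniform signs is $\sum_{I\subseteq[n]}\mathbb E[y^{|I|}]\prod_{i\in I}\omega_i$. The terms with $|I|<\Lambda$ agree under the two priors. By orthonormality, the squared $L^2$ distance between the densities is at most $4\sum_{l\ge\Lambda}4^{-l}/l!\le4^{1-\Lambda}$. Total variation is at most half the $L^2$ distance. ∎

Consider a root with $g$ regular actions, and suppose that
$$\Lambda=\lceil\log_2(100gk)\rceil,\qquad k\ge32\Lambda^6,\qquad\varepsilon\le\frac D{16\sqrt\Lambda}.\tag{12}$$
Under $\mathbb P_0$, all group parameters are drawn independently from $\nu_0$. Under $\mathbb P_i$, those of group $i$ are drawn from $\nu_1$ instead. Let $T_i$ count the plays of root action $i$.

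**Lemma 10.** Assume (12).

- (a) Under each of these laws, with probability at least $49/50$, the value of every group is within $\gamma/4$ of its mean.
- (b) If $0\le x\le k\varsigma^2/(192\varepsilon^2)$, then $\mathbb P_i(T_i\le x)\ge\mathbb P_0(T_i\le x)-1/50$.

*Proof.* By Hoeffding's inequality, (a) fails with probability at most $2ge^{-k/(32\Lambda^5)}\le2ge^{-\Lambda}\le1/50$.

For (b), put $n_0=\lfloor\varsigma^2/(16\varepsilon^2)\rfloor$. Then $n_0\ge\Lambda$ and $x\le kn_0/6$. Draw in advance the traversals of each track, and the states reached by successive plays of action $i$.

By Lemma 9(b), we can couple $\mathbb P_0$ and $\mathbb P_i$ so that the first $n_0$ traversals of all $k$ risky tracks of group $i$ agree, except with probability $k2^{-\Lambda}$. The randomness outside these tracks is shared.

The first $\lfloor x\rfloor$ plays of action $i$ reach some state more than $n_0$ times with probability at most $k(ex/(kn_0))^{n_0}\le k2^{-\Lambda}$. Outside these two events, the histories agree until action $i$ is chosen for the $(\lfloor x\rfloor+1)$-th time. Finally, $2k2^{-\Lambda}\le1/50$. ∎

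### E.3 Proof of Theorem 4

**Plain actions.** Use $g=m+1$ plain actions. The three counts are then at most $m$, $1$ and $1$. Put $\varepsilon=\min\{D/16,(\varsigma/10)\sqrt{g/T}\}$.

When all parameters are zero, some action $i$ has $\mathbb ET_i\le T/g$, and hence $\mathbb P(T_i\le3T/4)\ge1/3$. Change its parameter to $\varepsilon$. Since $\mathrm{kl}(1/2,1/2+x)\le4x^2$ for $|x|\le1/4$, the divergence between the two laws of the history is at most $4T\varepsilon^2/(g\varsigma^2)\le1/25$.

By Pinsker's inequality, $T_i\le3T/4$ has probability at least $1/6$ in the modified MDP. The expected regret there is at least
$$\frac{\varepsilon T}{24}\ge\frac1C\min\big\{DT,\ \sigma\sqrt{(m+1)T}\big\}.\tag{13}$$
This proves the theorem when $c\le2$, because then $d^\star\le2m$.

**Group actions.** For $c\ge3$, put
$$k=\lfloor(c-1)/2\rfloor,\qquad g=\min\big\{\lceil m/2\rceil+1,\ \lfloor(N-1)/k\rfloor\big\}.$$
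Then $2\le g\le m+1$, and
$$g-1+k\le m,\qquad k+1\le c,\qquad gk+1\le N,\qquad\tfrac18\min\{cm,N\}\le gk\le d^\star .$$
In particular $d^\star\le m+8gk$. Let $\Lambda=\lceil\log_2(100gk)\rceil$. In view of (13), it suffices to prove the lower bound
$$\frac1{C\Lambda^3}\min\big\{DT,\ \sigma\sqrt{gkT}\big\}.\tag{14}$$

If $k<32\Lambda^6$, then (14) follows from (13). Otherwise, use $g$ group actions, and let the family consist of the MDPs with at most $k$ nonpositive unknown parameters. Their three counts are at most $g-1+k$, $k+1$ and $gk+1$. Every $\mathbb P_i$ is supported on this family. Take
$$\varepsilon=\min\Big\{\frac D{16\sqrt\Lambda},\ \frac\varsigma{17}\sqrt{\frac{gk}T}\Big\},\qquad x=\frac{3T}{2g},$$
so that Lemma 10 applies.

Some $i$ has $\mathbb E_0T_i\le T/g$, and hence $\mathbb P_0(T_i\le x)\ge1/3$. By Lemma 10, with $\mathbb P_i$-probability at least $1/3-2/50>1/4$, we have $T_i\le3T/4$ and every other root action has gap at least $\gamma/2$. The expected regret under $\mathbb P_i$ is thus at least $\gamma T/32$. Some MDP in the support has at least this expected regret, which proves (14). ∎

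### E.4 Proof of Theorem 5

Let root action 1 be a group action with $k=N-1$, and let action 2 be plain. The family consists of all choices of parameters. It has $N$ ambiguous states and $m\le N$. For $g=2$ and $N$ above a universal constant, $k\ge32\Lambda^6$.

Given the algorithm, take
$$\varepsilon=\min\Big\{\frac D{16\sqrt\Lambda},\ \frac{k\varsigma^2}{6144\,\Lambda^{5/2}B_1}\Big\},\qquad x=\frac{16B_1}\gamma ,$$
so that Lemma 10 applies. Fix the parameter of the plain action at $\mu_0+\gamma/2\le\varepsilon$.

Under $\mathbb P_0$ all group parameters are positive, so $m=c=1$. With probability at least $49/50$, action 1 has gap at least $\gamma/4$. Markov's inequality gives
$$\mathbb P_0(T_1>x)\le\frac1{50}+\frac{4B_1}{\gamma x}=\frac1{50}+\frac14 .$$

If $x>T/2$, then $B\ge B_1>\gamma T/32$. Otherwise, Lemma 10 shows that with $\mathbb P_1$-probability at least $3/4-3/50>1/2$, we have $T_1\le T/2$ and every other root action has gap at least $\gamma/4$. In that case $B\ge\gamma T/16$.

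In both cases $B\ge\varepsilon T/(64\Lambda^{5/2})$. Substituting $\varepsilon$, and using $\varsigma\ge\sigma/8$ and $\Lambda\le C\log N$, proves the theorem. ∎
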